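# A DIRECT PROOF OF PEŁCZEWSKI'S OPTIMALITY CONDITION FOR A QUADRATIC FREDHOLM EQUATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the main result of Pełczewski ([1], Th. 3.1), a necessary condition of optimality for a controlled Fredholm equation. The integrands are quadratic, states and controls belong to $L_2$, and the controls take values in a convex set. The kernel linearized at the optimal pair is assumed to have $L_2$ norm less than one. We add no hypothesis, and we obtain the multiplier $\lambda_0=1$. One misprint in the statement must be corrected: we take the adjoint equation in the form used in the proof in [1], since the form displayed in the theorem is false (Remark 3.1).

The proof in [1] rests on Walczak's extension [2] of the Dubovitskii–Milyutin theorem. It needs three dual cones, Lusternik's theorem, the implicit function theorem and a description of supporting functionals from [3]. I know of no other published proof under the same hypotheses. The standard shorter route to such conditions is to differentiate the state with respect to the control (see [4], and [5] for Volterra equations). On that route one checks that the state operator is of class $C^1$ in suitable spaces, applies the implicit function theorem and the chain rule, and then eliminates the linearized state. The closest calculation I know for Fredholm equations is that of Belbas ([6], Th. 3.1), where the data are smooth and unique solvability is postulated.

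The proof below does not differentiate the state. It needs only that the difference quotients of the state be *bounded*. One contraction of a ball gives both their existence and this bound, and an exact identity for the cost finishes the argument. No cones, separation theorem, implicit function theorem or linearized state are used. The proof also covers quadratic terms in the control, for which the argument in [1] has a gap (Remark 3.2).

The ingredients are classical, and only their arrangement is offered as a contribution. The contraction is the existence step in the usual proof of the implicit function theorem. Expressing the increment of the cost through the unperturbed adjoint variable goes back at least to Rozonoer [7]. Ito, Kunisch and Peichl [8] use this idea to avoid derivatives of the state in shape optimization.

For completeness, Section 4 derives the existence theorem of [1] by the usual direct method. There the equation is affine, with the same bound on the kernel, the cost is convex, and the control set is compact and convex.

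## 2. Formulation of the problem

Let $U\subset\mathbb R^m$ be convex. The problem is to minimize

$$I(x,u)=\int_0^1 g(x(t),u(t),t)\,dt \tag{1}$$

over the *admissible* pairs, that is, those $(x,u)\in L_2^n\times L_2^m$ which satisfy, for a.e. $t\in[0,1]$,

$$x(t)=\int_0^1 f(x(\tau),u(t),\tau,t)\,d\tau, \tag{2}$$

$$u(t)\in U. \tag{3}$$

In terms of the column vector $v=(x,u)\in\mathbb R^{n+m}$, the function $g$ and the components of $f$ are

$$\begin{aligned} g(v,t)&=v^TH_0(t)v+p_0(t)v,\\ f_i(v,\tau,t)&=v^TH_i(\tau,t)v+p_i(\tau,t)v+q_i(\tau,t),\qquad i=1,\dots,n.\end{aligned} \tag{4}$$

The matrices $H_i$ are bounded and measurable. The rows $p_i$ and the scalars $q_i$ are square integrable on $[0,1]$ or $[0,1]^2$, as appropriate. These are the assumptions of [1], except that $U$ need not be closed.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $(\cdot\mid\cdot)$ and $\|\cdot\|$ for those of $L_2$. For matrices, $|\cdot|$ is the operator norm. It does not exceed the Frobenius norm, so both readings of (5) below are covered.

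## 3. The necessary condition of optimality

**Theorem 3.1.** *Let $(x_0,u_0)$ solve the problem of Section 2, and suppose that*

$$\int_0^1\!\!\int_0^1|f_x(x_0(\tau),u_0(t),\tau,t)|^2\,dt\,d\tau<1. \tag{5}$$

*Let $g_x(t)$, $g_u(t)$ denote the gradients of $g$ at $(x_0(t),u_0(t),t)$. Then there is $\psi\in L_2^n$ such that, with $\lambda_0=1$ and for a.e. $t$,*

$$\psi(t)=-\lambda_0g_x(t)+\int_0^1 f_x^T(x_0(t),u_0(\tau),t,\tau)\,\psi(\tau)\,d\tau, \tag{6}$$

$$\Big\langle \lambda_0g_u(t)-\int_0^1 f_u^T(x_0(\tau),u_0(t),\tau,t)\,\psi(t)\,d\tau,\ a-u_0(t)\Big\rangle\ge0\quad\text{for all }a\in U. \tag{7}$$

*In particular, $\lambda_0+\|\psi\|>0$.*

**Proof.** With the derivatives of $f$ taken at $(x_0(\tau),u_0(t),\tau,t)$, put

$$(Kz)(t)=\int_0^1 f_x\,z(\tau)\,d\tau,\qquad B(t)=\int_0^1 f_u\,d\tau .$$

By (4), the functions $B$, $g_x$, $g_u$ are square integrable. By (5) and the Cauchy–Schwarz inequality, the operator $K$ on $L_2^n$ has norm $\kappa<1$. Equation (6) reads $\psi=-g_x+K^*\psi$, so it is solved by $\psi=-\sum_{j\ge0}(K^*)^jg_x$. The first vector in (7) is then the integrable function $A=g_u-B^T\psi$.

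Fix $a\in U$ and let

$$E=\{t:\langle A(t),a-u_0(t)\rangle<0\},\qquad w=\mathbf 1_E\,\frac{a-u_0}{1+|a-u_0|}.$$

It suffices to show that $E$ has measure zero. Indeed, (7) then holds outside a single null set for all $a$ in a countable dense subset of $U$, and by continuity for all $a\in U$.

We have $|w|\le1$, and by convexity $u_0+\varepsilon w$ satisfies (3) for $0<\varepsilon\le1$. Expanding the quadratic function $f$ shows that, for $z\in L_2^n$, the pair $(x_0+\varepsilon z,\,u_0+\varepsilon w)$ satisfies (2) exactly when

$$z=Kz+Bw+\varepsilon Q(z), \tag{8}$$

where

$$Q_i(z)(t)=\int_0^1\xi^TH_i(\tau,t)\,\xi\,d\tau,\qquad \xi=(z(\tau),w(t)).$$

By Lemma 3.1 below, for all small $\varepsilon>0$ equation (8) has a solution $z$ with $\|z\|$ and $\|Q(z)\|$ bounded independently of $\varepsilon$. For this solution, (6) and (8) give

$$(g_x\mid z)=(\psi\mid Kz-z)=-(\psi\mid Bw)-\varepsilon(\psi\mid Q(z)).$$

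Put $\eta(t)=(z(t),w(t))$. Since $(x_0,u_0)$ is optimal,

$$\begin{aligned}0&\le\frac{I(x_0+\varepsilon z,u_0+\varepsilon w)-I(x_0,u_0)}{\varepsilon}\\ &=(g_x\mid z)+(g_u\mid w)+\varepsilon(\eta\mid H_0\eta)\\ &=\int_E\langle A,w\rangle\,dt+\varepsilon\big[(\eta\mid H_0\eta)-(\psi\mid Q(z))\big].\end{aligned}$$

The bracket stays bounded as $\varepsilon\to0$, so $\int_E\langle A,w\rangle\,dt\ge0$. The integrand is strictly negative on $E$. Hence $E$ has measure zero. ∎

**Lemma 3.1.** *With $K$, $B$, $w$, $Q$ as above, there are constants $r$, $C$ such that, for every sufficiently small $\varepsilon>0$, equation (8) has a solution $z\in L_2^n$ with $\|z\|\le r$ and $\|Q(z)\|\le C$.*

**Proof.** Choose $r$ with $\kappa r+\|Bw\|<r$, and let $M$ be an upper bound for $\sum_{i=1}^n|H_i|$. Let $\|z\|,\|z'\|\le r$, and let $\xi,\xi'$ be the corresponding vectors. For each $t$, their $L_2$ norms in $\tau$ are at most $r+1$. Moreover,

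$$|\xi^TH_i\xi-\xi'^TH_i\xi'|\le|H_i|\,(|\xi|+|\xi'|)\,|z(\tau)-z'(\tau)|.$$

Integration in $\tau$ and the Cauchy–Schwarz inequality give the following bounds, first for a.e. $t$ and hence in norm:

$$\|Q(z)\|\le C:=M(r+1)^2,\qquad \|Q(z)-Q(z')\|\le2M(r+1)\|z-z'\|.$$

For small $\varepsilon$ we have

$$\kappa r+\|Bw\|+\varepsilon C\le r,\qquad \kappa+2\varepsilon M(r+1)<1 .$$

The right-hand side of (8) is then a contraction of the closed ball $\|z\|\le r$ into itself. By Banach's theorem it has a fixed point. ∎

The next two remarks compare the theorem with [1] and are not part of the proof.

**Remark 3.1.** Our inequality (7) is formula (7) of [1] with the letters $t,\tau$ interchanged. Our equation (6) is formula (22) of [1], which is presented there as a restatement of the adjoint equation. The theorem in [1], however, displays the kernel $f_x^T(x_0(\tau),u_0(t),\tau,t)$, whose arguments are in the wrong order.

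To see that the correction is necessary, take

$$n=m=1,\qquad U=\mathbb R,\qquad f=tx+u,\qquad g=u^2+x-2u.$$

Integrating (2) gives $\int_0^1x=2\int_0^1u$. Thus $I=\|u\|^2$ on admissible pairs, and $(0,0)$ is optimal. The integral in (5) equals $1/3$, and (7) forces $\psi=-2\lambda_0$. The misprinted equation becomes $-2\lambda_0=-\lambda_0-2\lambda_0t$ for a.e. $t$, which leaves only $\lambda_0=0$, $\psi=0$. Equation (6), on the other hand, holds with $\lambda_0=1$, $\psi=-2$.

**Remark 3.2.** In [1], Lusternik's theorem and the implicit function theorem are applied to $P(x,u)=x-\int_0^1f\,d\tau$ as a map from $L_2^n\times L_2^m$ to $L_2^n$. Under (4), this map need not take values in $L_2^n$, as $f=u^2$ and $u(t)=t^{-1/3}$ show. The difficulty does not arise above because the variation $w$ is bounded, even when $U$ and $u_0$ are not.

## 4. The existence theorem

Suppose now that $f$ is affine in $(x,u)$, so that $K$, $B$ and condition (5) do not depend on $(x_0,u_0)$. The following is Theorem 4.1 of [1], with the hypotheses used in its proof written out. In particular, the convexity of $g$ is used there and does not follow from (4).

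**Theorem 4.1.** *In the setting of Section 2, let $H_1=\dots=H_n=0$ and let (5) hold. Let $g(\cdot,t)$ be convex for a.e. $t$, and let $U$ be nonempty, compact and convex. Then $I$ attains its minimum on the set of admissible pairs.*

**Proof.** Let $V\subset L_2^m$ be the set of controls satisfying (3). It is nonempty, bounded and convex. It is also closed, because a convergent sequence in $L_2$ has a subsequence converging a.e.

Put $q(t)=\int_0^1f(0,0,\tau,t)\,d\tau$. For $u\in V$, the unique solution of (2) is

$$x(u)=(\mathrm{Id}-K)^{-1}(Bu+q).$$

If $u_k\to u$ in $V$, then $B(u_k-u)$ tends to zero in measure and is dominated by $|B|\operatorname{diam}U\in L_2$. It therefore tends to zero in $L_2^n$. Thus $u\mapsto x(u)$ is affine and continuous on $V$, and $J(u)=I(x(u),u)$ is convex and continuous on $V$.

The sets $\{u\in V:J(u)\le c\}$, $c>\inf_VJ$, are nonempty and nested. They are bounded, closed and convex in a Hilbert space, hence weakly compact. So they have a common point $u_0$, and the pair $(x(u_0),u_0)$ is optimal. ∎

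## REFERENCES

[1] J. Pełczewski: Optimization of the system described by Fredholm's integral equation, Demonstratio Math. 22, No 3 (1989).

[2] S. Walczak: Some properties of cones in normed spaces and their application to investigating extremal problems, J. Optim. Theory Appl. 42, No 4 (1984).

[3] I. V. Girsanov: Lectures on Mathematical Theory of Extremum Problems, Springer-Verlag, New York, 1972.

[4] F. Tröltzsch: Optimal Control of Partial Differential Equations: Theory, Methods and Applications, Amer. Math. Soc., Providence, 2010.

[5] J. F. Bonnans, C. de la Vega, X. Dupuis: First- and second-order optimality conditions for optimal control problems of state constrained integral equations, J. Optim. Theory Appl. 159 (2013), 1–40.

[6] S. A. Belbas: Optimal control of second-order integral equations, arXiv:1904.06561 (2019).

[7] L. I. Rozonoer: L. S. Pontryagin's maximum principle in the theory of optimum systems I, Automation and Remote Control 20 (1959).

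[8] K. Ito, K. Kunisch, G. H. Peichl: Variational approach to shape derivatives, ESAIM Control Optim. Calc. Var. 14 (2008), 517–539.
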